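\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist{itemsep=2pt,topsep=4pt,leftmargin=*}

\title{\bf The Price of Tracking an Expectation Constraint:\\ Safe Online Convex Optimization Has Minimax Regret $\tilde\Theta(T^{3/5})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
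A learner that must never violate an expectation constraint has to estimate the constraint at every point it visits, and it pays for each measurement by playing the point where the measurement is taken. We determine the cost of this requirement in online convex optimization with one unknown convex constraint, observed through a noisy value and a noisy subgradient at the played point. Regret of order $\sqrt T$ is known to be attainable when the constraint is linear, when the feedback is exact, or when violations may cancel over time. We prove that in general the dimension-free minimax regret is $\tilde\Theta(T^{3/5})$. Thus $\tilde\Theta(\eps^{-5/2})$ rounds are necessary and sufficient for average regret $\eps$, whereas recursive variance-reduced tracking leads to the order $\eps^{-3}$. The upper bound holds with high probability, against adaptive adversaries, for mirror descent in any normed space with a smooth dual. It uses a multiscale estimator with a deliberate one-sided bias, and an update rule whose regret inequality pays for that bias. The lower bound holds for affine losses in Euclidean space and survives a violation tolerance of order $T^{-2/5}$.
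\end{abstract}

\section{Introduction}

Optimization under an expectation constraint $h(w)=\E[H(w,\xi)]\le0$ requires feasibility to be judged from noisy observations. Switching methods~\cite{polyak,lanzhou} make this judgment at each iterate and then descend on either the objective or the constraint. Luo et al.~\cite{luo} showed that variance-reduced estimators can supply the judgment uniformly over the trajectory and with high probability. With step size $\eta$, their estimators track $h(w_t)$ to accuracy $\tilde{\mathcal O}(\sqrt\eta)$. Balancing this against the optimization error $1/(\eta T)$ gives the rate $T^{-1/3}$, that is, complexity $\tilde{\mathcal O}(\eps^{-3})$.

This leaves open how much it must cost to know the constraint along a whole trajectory. If only the output has to be feasible, tracking is one algorithmic choice among others. It becomes unavoidable when every decision is deployed, must be feasible, and must keep up with changing losses. This is \emph{safe online convex optimization}. Given convex losses $f_1,\dots,f_T$, revealed one at a time, the learner seeks to
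\begin{equation}
\text{minimize}\quad \Reg_T:=\sum_{t=1}^T f_t(w_t)-\min_{w\in\W:\,h(w)\le0}\sum_{t=1}^T f_t(w)
\qquad\text{subject to}\quad h(w_t)\le0\ \text{ for all }t .
\tag{$\dagger$}\label{eq:problem}
\end{equation}
For~\eqref{eq:problem}, the balance above suggests regret $T^{2/3}$, while the known special cases in Table~\ref{tab:rates} suggest $\sqrt T$. In this paper, we show that the correct exponent is $3/5$. To our knowledge, no lower bound beyond $\sqrt T$ was known for this problem. Appendix~\ref{app:related} discusses related work and the origins of the tools we use.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \textbf{One-sided multiscale estimator.} We construct an upper confidence bound for a convex function along an adaptive trajectory. Its measurements are taken close to the current point, and its bias is controlled by Bregman divergences of $h$; see Theorem~\ref{thm:est}.
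\item \textbf{Upper bound.} We give a switching method that, with high probability, never violates the constraint and has regret $\tilde{\mathcal O}(T^{3/5})$. Neither the losses nor the constraint need be smooth; see Theorem~\ref{thm:upper}.
\item \textbf{Lower bound.} We prove that every safe algorithm has regret $\Omega(T^{3/5})$. Hence no estimator or update rule improves on our method by more than logarithmic factors; see Theorem~\ref{thm:lower}.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Regret against adversarial losses under an unknown constraint. Logarithms are omitted, and $d$ is the dimension.}\label{tab:rates}
\begin{tabular}{lllll}
\toprule
Reference & Constraint & Constraint feedback & Guarantee & Regret\\
\midrule
\cite{ynw} & convex & noisy, first-order & $\sum_t h(w_t)\lesssim\sqrt T$ & $\sqrt T$\\
\cite{ha} & convex & exact, first-order & every round feasible & $\sqrt T$\\
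\cite{ck} & linear & noisy values & every round feasible & $dT^{2/3}$\\
\cite{hca} & linear & noisy values & every round feasible & $d\sqrt T$\\
This paper & convex & noisy, first-order & every round feasible & $T^{3/5}$, \textbf{tight}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Let $(\mathcal X,\|\cdot\|)$ be a normed space of any finite dimension, with dual norm $\|\cdot\|_*$. In round $t$, the learner plays $w_t\in\W$. It then observes a subgradient $f_t'\in\partial f_t(w_t)$ and the pair $H(w_t,\xi_t)$, $H'(w_t,\xi_t)$, where $\xi_t$ is a fresh sample. This is its only access to $h$. The loss $f_t$ may depend on the history and on $w_t$. Lipschitz constants and noise levels are normalized to one.

\begin{assumption}[Geometry]\label{ass:geom}
The known set $\W$ is compact and convex, contains $0$, and lies in the unit ball. A continuous mirror map $\Phi$ is $1$-strongly convex on $\W$, with $\max_\W\Phi-\min_\W\Phi\le R^2$. The dual space is $\kappa$-smooth: $\varphi=\|\cdot\|_*^2$ is continuously differentiable and $\varphi(g+g')\le\varphi(g)+\ip{g'}{\nabla\varphi(g)}+\kappa\varphi(g')$.
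\end{assumption}

In Euclidean space one may take $\kappa=R=1$.

\begin{assumption}[Constrained Setup]\label{ass:setup}
The functions $f_t$ and $h$ are convex on $\W$, and $\|f_t'\|_*\le1$. For a known $\gamma\in(0,\frac12]$, we have $h(0)\le-\gamma$. For all $w\in\W$ and $\nu\in\mathbb R$,
\[
\E\, e^{\nu(H(w,\xi)-h(w))}\le e^{\nu^2/2},\qquad \|H'(w,\xi)\|_*\le1,\qquad h'(w):=\E H'(w,\xi)\in\partial h(w).
\]
\end{assumption}

In particular, $h$ is $1$-Lipschitz. We measure the movement of a trajectory on all time scales at once.

\begin{definition}[Quadratic Variation]
The quadratic variation of a finite sequence $(x_k)$ is the maximum of $\sum_i\|x_{k_{i+1}}-x_{k_i}\|^2$ over all increasing index sequences $k_0<k_1<\cdots$.
\end{definition}

Throughout, $T\ge6$, and we set
\[
J=\lceil\log_2T\rceil,\qquad \eps=T^{-2/5},\qquad \theta=T^{-1/10},\qquad A=T^{7/10}.
\]

\section{A One-Sided Multiscale Estimator}\label{sec:est}

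A \emph{track} is a sequence of at most $T$ points $y_1,y_2,\ldots\in\W$, each chosen from the history before it. Other rounds may be played between its steps. It has a \emph{memory} $\tau\le\eps^{-2}$, which is a power of two. Its \emph{lags} are the powers of two $m<\tau$, and $m$ always denotes a lag. Let $\tau_s$ be the largest power of two not exceeding $\min\{s,\tau\}$. Comparing averages over windows of lengths $1,2,4,\dots,\tau_s$ gives the telescoping identity
\begin{equation}\label{eq:haar}
h(y_s)=\frac1{\tau_s}\sum_{i=s-\tau_s+1}^s h(y_i)+\sum_{m<\tau_s}\frac1{2m}\sum_{i=s-m+1}^s\Delta_{m,i},
\qquad \Delta_{m,i}:=h(y_i)-h(y_{i-m}).
\end{equation}

A subgradient at a uniform point of the segment $[y_{i-m},y_i]$ would estimate $\Delta_{m,i}$ without bias. Playing such an outdated point is too expensive. We therefore sample only the fraction $\theta$ of the segment nearest to $y_i$. By convexity, this can only overestimate $\Delta_{m,i}$, which is the safe direction.

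\medskip\noindent\textbf{The Estimator.} Fix a confidence parameter $\iota>0$. Step $s$ of a track has four parts.
\begin{enumerate}
\item Play $y_s$ and record the noisy value $H_s$.
\item For each lag $m<s$, set
\[
r_{m,s}=\|y_s-y_{s-m}\|,\qquad \rho_{m,s}=\min\Big\{1,\frac{Ar_{m,s}}m\Big\},\qquad c_{m,s}=\frac1\eps\Big(\frac{r_{m,s}^2}m+\frac{r_{m,s}}A\Big).
\]
With probability $\rho_{m,s}$, play the \emph{probe} $y_s-\theta U(y_s-y_{s-m})$, with $U$ uniform on $[0,1]$. From its noisy subgradient $H'$, form $\widehat\Delta_{m,s}=\ip{H'}{y_s-y_{s-m}}/\rho_{m,s}$. If no probe is played, set $\widehat\Delta_{m,s}=0$.
\item Output
\begin{equation}
v_s=\frac1{\tau_s}\sum_{i=s-\tau_s+1}^sH_i+\sqrt{\frac{2\iota}{\tau_s}}+\frac12\sum_{m<\tau_s}\Big[\eps\iota+\frac1m\sum_{i=s-m+1}^s\big(\widehat\Delta_{m,i}+c_{m,i}\big)\Big].
\tag{$*$}
\end{equation}
\item Play $y_s$ again and record the noisy subgradient $q_s$.
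\end{enumerate}
A step takes at most $J+2$ rounds. If the points of the track are feasible, then so are all probes.

\section{Estimation Error Bound}

Let $e_s=v_s-h(y_s)$. Define the affine minorants of $h$ and the associated divergences by
\[
\ell_s(w)=h(y_s)+\ip{h'(y_s)}{w-y_s},\qquad D_{m,s}=h(y_s)-\ell_{s-m}(y_s)\ge0\quad(s>m).
\]

\begin{theorem}[Estimation Error Bound]\label{thm:est}
Let Assumption~\ref{ass:setup} hold, and let $S$ bound the quadratic variation of the track ($S$ may be random). With probability at least $1-2T(J+1)e^{-\iota}$, we have $e_s\ge0$ for all $s$, and every set $\Cut$ of steps satisfies
\[
\sum_{s\in\Cut}e_s\le\sum_{s\in\Cut}\Big(2\sqrt{\frac{2\iota}{\tau_s}}+J\eps\iota\Big)+\sum_{m<\tau}T^{3/5}\big(S+\sqrt S\big)+\frac1{2\theta}\sum_{m<\tau}\sum_{s>m}D_{m,s}.
\]
\end{theorem}

The three terms are the confidence width, the cost of movement, and the bias. The bias carries the large factor $1/\theta$, so the theorem is useful only if the trajectory keeps the divergences small. The algorithm below arranges this. The proof is in Appendix~\ref{app:est}.

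\section{Instantiation in a Safe Switching Method}\label{sec:alg}

The method runs in stages $k=0,1,\dots$. Mirror descent proposes $x_k\in\W$, and the stage is played at $(1-u_k)x_k$ for a \emph{margin} $u_k$. With $\alpha=\gamma/4$, margins lie in the grid
\[
\U=\big\{\eps(1+\alpha)^i:\ i=0,1,\dots,\ \eps(1+\alpha)^i<1-\gamma\big\}\cup\{1-\gamma\}.
\]
Let $\lceil z\rceil_\U$ be the least element of $\U$ that is at least $\min\{z,1-\gamma\}$. For a failure probability $\delta\in(0,1)$, set
\[
\lambda=\frac{8(J+2)}\gamma,\qquad \mu=\frac\lambda\gamma,\qquad Z=J(J+1)|\U|,\qquad \iota=\ln\frac{8ZT^2}\delta,\qquad \Lambda=32J\mu ZT^{3/5}.
\]

\subsection{Dyadic Mirror Descent}
For $k\ge1$, let $2^{j(k)}$ be the largest power of two dividing $k$, and let $\pi(k)=k-2^{j(k)}$. Given update vectors $g_0,g_1,\dots$, put
\begin{equation}\label{eq:md}
\vartheta_0=0,\qquad \vartheta_k=\vartheta_{\pi(k)}-\frac1{(j(k)+2)\Lambda}\sum_{i=\pi(k)}^{k-1}g_i,\qquad x_k=\arg\max_{x\in\W}\{\ip{\vartheta_k}x-\Phi(x)\}.
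\end{equation}
Longer blocks of updates receive slightly smaller step sizes. This subtracts a multiple of the quadratic variation from the usual regret bound (Lemma~\ref{lem:md}).

\subsection{Margins, Cuts and Tracks}
Some stages are declared \emph{cuts}. Stages are grouped into phases $p=0,1,\dots$, and phase $p$ ends with its $2^p$-th cut. Each pair $(p,u)$ with $u\in\U$ has its own track. Its memory is the largest power of two not exceeding
\begin{equation}\label{eq:memory}
\max\Big\{1,\ \min\Big\{\frac1{u\eps},\ \frac{\gamma\theta\,2^{p-1}}{|\U|}\Big\}\Big\}.
\end{equation}
Stage $k$ in phase $p$ appends $y_k=(1-u_k)x_k$ to track $(p,u_k)$ and performs one step of that track. The subscript $k$ on $y,v,e,q,\ell$ refers to a stage, and the subscript $s$ to a position within a track.

Stage $k$ is a cut if $v_k>-2\alpha u_k$. Starting from $u_0=1-\gamma$, the margin evolves by
\begin{equation}\label{eq:margin}
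u_{k+1}=\Big\lceil u_k'+\frac{\|x_{k+1}-x_k\|}\gamma\Big\rceil_\U,\qquad
u_k'=\begin{cases}u_k,&k\text{ is a cut},\\(1-2\alpha)u_k,&\text{otherwise}.\end{cases}
\end{equation}

\subsection{The Update Vector}
Suppose that stage $k$ is step $s$ of its track, and let $F_k$ be the sum of $f_t'$ over the rounds of the stage. We use
\begin{equation}\label{eq:update}
g_k=F_k+\underbrace{\lambda\,\mathbb I_{\{k\text{ is a cut}\}}\,q_k}_{\text{switching term}}+\underbrace{\frac{\mu(1-u_k)}\theta\sum_{m<\tau}(q_s-q_{s-m})}_{\text{curvature correction}} .
\end{equation}
For a track of phase $p$ and an index $i\le0$, the vector $q_i$ is the average of $q_k$ over the cuts of phase $p-1$. Tracks of phase $0$ have no lags, so they do not need this convention.

The curvature correction is the main device. Up to noise and scaling, it charges mirror descent the affine loss $\ell_s-\ell_{s-m}$. At the learner's point this loss equals $D_{m,s}$. At a fixed comparator it telescopes. The regret inequality of mirror descent therefore bounds the regret \emph{plus} the bias in Theorem~\ref{thm:est}.

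\section{Regret Guarantees from Estimation}

\subsection{Upper Bound}

\begin{maintheorem}[Safe Regret]\label{thm:upper}
Let Assumptions~\ref{ass:geom} and~\ref{ass:setup} hold, and put $L=\kappa+\gamma^{-1}+\ln(T/\delta)$. With probability at least $1-\delta$, the method of Section~\ref{sec:alg} satisfies
\[
h(w_t)\le0\quad\text{for all }t\le T,\qquad\text{and}\qquad \Reg_T\le C(1+R^2)L^{10}\,T^{3/5},
\]
where $C$ is an absolute constant.
\end{maintheorem}

The proof is in Appendix~\ref{app:upper}. We have not optimized the power of $L$. The following informal count explains the exponent. Accuracy $\eps$ requires windows of $\eps^{-2}$ rounds, over which the iterate typically moves a distance $r=1/(\eps\sqrt T)$. Measuring the resulting change in $h$ takes $r^2/\eps^2$ probes of cost $\theta r$ each, or $\theta r^3$ per round. The curvature correction has norm about $1/\theta$ and costs $1/(\theta\sqrt T)$ per round. Setting both costs equal to $\eps$ gives $\theta=r=T^{-1/10}$ and $\eps=T^{-2/5}$.

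\subsection{Lower Bound}

\begin{maintheorem}[Optimality]\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. For each $T\ge T_0$, there is a Euclidean domain $\W$ of dimension $\mathcal O(T^{2/5})$ and a finite family of instances on it. Each instance satisfies Assumptions~\ref{ass:geom} and~\ref{ass:setup} with $\kappa=R=1$ and $\gamma=\frac14$, and has affine losses fixed in advance. If a randomized algorithm satisfies
\[
\Pr\Big(\max_{t\le T}h(w_t)\le cT^{-2/5}\Big)\ge\frac9{10}
\]
on every instance of the family, then $\Pr(\Reg_T\ge cT^{3/5})\ge\frac34$ on one of them. This remains true if $f_t$ is revealed in full before $w_t$ is chosen.
\end{maintheorem}

In the construction, the losses lead the learner through $T^{1/5}$ hidden directions. At each stop, a new affine piece of $h$ is active, and it might be slightly higher than expected. To rule this out, the learner must either average values for a long time or repeatedly step back to where the piece begins. Each piece also slopes gently downward in the next hidden direction. This lets the next piece take over without any net increase in $h$, and the slope is too weak for the learner to follow. The proof is in Appendix~\ref{app:lower}.

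\section{Conclusion}

We have shown that the dimension-free minimax regret of safe online convex optimization with one noisy convex constraint is $\tilde\Theta(T^{3/5})$. Feasibility in every round is therefore polynomially more expensive than feasibility on average, and noise is polynomially more expensive than exact feedback. The rate improves on the $\eps^{-3}$ balance of recursive tracking because the trajectory and the estimator are designed together. The lower bound concerns local feedback from a general unbiased oracle in high dimension. It makes no claim about fixed dimension, or about learners that observe the whole function $H(\cdot,\xi_t)$.

\appendix
\section*{Appendices}
\begin{itemize}
\item Appendix~\ref{app:prelim} records the standard facts we use.
\item Appendix~\ref{app:est} proves the estimation error bound.
\item Appendix~\ref{app:lemmas} proves three deterministic lemmas.
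\item Appendices~\ref{app:upper} and~\ref{app:lower} prove the two main theorems.
\item Appendix~\ref{app:related} discusses related work.
\end{itemize}

\section{Preliminaries}\label{app:prelim}

\noindent\textbf{Vector martingales} (\cite[Theorem~B.2]{luo}, following \cite{jn}). Let $Y_1,\dots,Y_n$ be martingale differences in a $\kappa$-smooth space. Suppose that $\E[\exp(\|Y_i\|^2/\Sigma_i^2)\mid\mathcal F_{i-1}]\le2$ for predictable $\Sigma_i\ge0$, with $Y_i=0$ when $\Sigma_i=0$. If $\sum_i\Sigma_i^2\le V$ for a constant $V$, then with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:freedman}
\Big\|\sum_iY_i\Big\|\le(\sqrt\kappa+\sqrt{3\iota})\sqrt V .
\end{equation}

\noindent\textbf{Relative entropy.} If $P,Q$ are laws on $\{\pm1\}$ with means $a,b$ and $|b|\le\frac12$, then
\begin{equation}\label{eq:signkl}
\mathrm{KL}(P\|Q)\le\frac{(a-b)^2}{1-b^2}\le2(a-b)^2.
\end{equation}
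For any laws $P,Q$ and any event $E$, data processing and Pinsker's inequality give
\begin{equation}\label{eq:eventkl}
P(E)\ln\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\ln2,\qquad P(E)\le Q(E)+\sqrt{\mathrm{KL}(P\|Q)/2}.
\end{equation}
By the chain rule, the relative entropy of two stopped transcripts is the $P$-expectation of the sum of the relative entropies of the oracle replies received before stopping.

\section{Proof of the Estimation Error Bound}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\textbf{Step 1: Bias.} Fix a lag $m<s$. Write $y=y_s$, $a=y_{s-m}$ and $z=(1-\theta)y+\theta a$. The restriction of $h$ to $[a,y]$ is convex and Lipschitz, and its derivative equals $\ip{h'(\cdot)}{y-a}$ almost everywhere. Hence the conditional mean of $\widehat\Delta_{m,s}$ is $\bar\Delta_{m,s}=(h(y)-h(z))/\theta$, and
\[
\bar\Delta_{m,s}-\Delta_{m,s}=\frac{(1-\theta)h(y)+\theta h(a)-h(z)}\theta .
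\]
This is nonnegative by convexity. Also $h(z)\ge\ell_{s-m}(z)=(1-\theta)\ell_{s-m}(y)+\theta h(a)$. Therefore
\begin{equation}\label{eq:bias}
0\le\bar\Delta_{m,s}-\Delta_{m,s}\le D_{m,s}/\theta .
\end{equation}

\noindent\textbf{Step 2: Concentration.} Drop the subscripts, condition on the history before the probe decision, and put $\nu=1/(m\eps)$. We claim that
\[
\E\, e^{\pm\nu(\widehat\Delta-\bar\Delta)}\le e^{\nu^2(r^2+rm/A)}=e^{\nu c}.
\]
If $\rho=0$, then $r=\widehat\Delta=\bar\Delta=0$. If $\rho=1$, then $|\widehat\Delta|\le r$ and Hoeffding's lemma applies. If $0<\rho<1$, then $\nu|\widehat\Delta|\le1/(A\eps)\le1$ and $\E\widehat\Delta^2\le r^2/\rho=rm/A$, so the claim follows from $e^x\le1+x+x^2$ for $x\le1$.

Fix $s$ and $m$. The product of these exponentials over a window, each divided by $e^{\nu c}$, has mean at most one; steps that never occur contribute the factor one. Markov's inequality gives the first bound below. The same argument for the value noise gives the second. Each fails with probability at most $2e^{-\iota}$:
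\[
\Big|\frac1m\sum_{i=s-m+1}^s(\widehat\Delta_{m,i}-\bar\Delta_{m,i})\Big|\le\eps\iota+\frac1m\sum_{i=s-m+1}^sc_{m,i},\qquad
\Big|\frac1{\tau_s}\sum_{i=s-\tau_s+1}^s(H_i-h(y_i))\Big|\le\sqrt{\frac{2\iota}{\tau_s}} .
\]
Take a union bound over $s\le T$ and the at most $J$ lags. Subtracting \eqref{eq:haar} from $(*)$ and using \eqref{eq:bias} yields
\[
0\le e_s\le2\sqrt{\frac{2\iota}{\tau_s}}+J\eps\iota+\sum_{m<\tau_s}\frac1m\sum_{i=s-m+1}^s\Big(c_{m,i}+\frac{D_{m,i}}{2\theta}\Big).
\]

\noindent\textbf{Step 3: Summation.} Each index $i$ lies in at most $m$ windows of length $m$, so it remains to bound $\sum_ic_{m,i}$. Splitting the track into residue classes modulo $m$ gives
\begin{equation}\label{eq:lagvar}
\sum_ir_{m,i}^2\le mS .
\end{equation}
Since $m\le\eps^{-2}$, Cauchy--Schwarz gives $\sum_ir_{m,i}\le\sqrt{TS}/\eps$. Thus
\[
\sum_ic_{m,i}\le\frac S\eps+\frac{\sqrt{TS}}{A\eps^2}\le T^{3/5}(S+\sqrt S).\qedhere
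\]
\end{proof}

\section{Lemmas for the Upper Bound}\label{app:lemmas}

The parent map $\pi$ makes $\{0,\dots,2^J-1\}$ a tree with root $0$ and depth $J$. The descendants of $k\ge1$, including $k$ itself, form the interval $[k,k+2^{j(k)})$.

\begin{lemma}[Regret with a Negative Variation Term]\label{lem:md}
Let $N\le T$, and let $S$ be the quadratic variation of the iterates $x_0,\dots,x_{N-1}$ of \eqref{eq:md}. For every $w\in\W$,
\[
\sum_{k<N}\ip{g_k}{x_k-w}\le(J+1)\Lambda R^2+\frac1{2\Lambda}\sum_{k<N}\|g_k\|_*^2-\frac{\Lambda S}{8J}.
\]
\end{lemma}

\begin{proof}
Set $g_k=0$ for $N\le k<2^J$. Let $\Phi^*(\vartheta)=\max_{x\in\W}\{\ip\vartheta x-\Phi(x)\}$, with maximizer $x(\vartheta)$. By strong convexity,
\[
B_\vartheta(x):=\Phi(x)+\Phi^*(\vartheta)-\ip\vartheta x\ge\tfrac12\|x-x(\vartheta)\|^2 .
\]
For $a>0$, define
\[
\Psi_a(\vartheta,g)=\min_{x\in\W}\{\ip gx+aB_\vartheta(x)\}=a\big[\Phi^*(\vartheta)-\Phi^*(\vartheta-g/a)\big].
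\]
The minimizer is $x(\vartheta-g/a)$. The second expression gives \eqref{eq:add}, and evaluating the first at its minimizer gives \eqref{eq:mono}:
\begin{align}
\Psi_a(\vartheta,g+g')&=\Psi_a(\vartheta,g)+\Psi_a(\vartheta-g/a,g'),\label{eq:add}\\
\Psi_a(\vartheta,g)&\ge\Psi_{a-\Lambda}(\vartheta,g)+\tfrac\Lambda2\|x(\vartheta-g/a)-x(\vartheta)\|^2\qquad(a>\Lambda).\label{eq:mono}
\end{align}
Let
\[
Q_j=\sum_{k<2^J,\ 2^j\mid k}\Psi_{(j+1)\Lambda}\big(\vartheta_k,\ g_k+\dots+g_{k+2^j-1}\big).
\]
Split each block of $Q_{j+1}$ into halves by \eqref{eq:add}. By \eqref{eq:md}, the second half starts from $\vartheta_{k+2^j}$. Apply \eqref{eq:mono} to both halves and keep the square term of the first. This gives
\[
Q_{j+1}\ge Q_j+\frac\Lambda2\sum_{k:\,j(k)=j}\|x_k-x_{\pi(k)}\|^2 .
\]
Hence $Q_J\ge Q_0+\Lambda E/2$, where $E=\sum_{k\ge1}\|x_k-x_{\pi(k)}\|^2$. Directly from the definition,
\[
Q_J\le\sum_k\ip{g_k}w+(J+1)\Lambda R^2,\qquad Q_0\ge\sum_k\Big(\ip{g_k}{x_k}-\frac{\|g_k\|_*^2}{2\Lambda}\Big).
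\]
It remains to show that $S\le4JE$. Given $k_0<k_1<\cdots$, join consecutive indices by their tree paths. Each path has at most $2J$ edges. Descendant sets are intervals, so an increasing sequence enters and leaves each of them at most once. Every edge therefore lies on at most two paths, and Cauchy--Schwarz finishes the proof.
\end{proof}

The curvature correction pairs old noise with later iterates that depend on it. The next lemma is pathwise and so permits this dependence.

\begin{lemma}[Anticipating Sums]\label{lem:young}
Let $n\le T$. Suppose that $\zeta_0,\dots,\zeta_{n-1}\in\mathcal X^*$ satisfy $\|\sum_{i\in I}\zeta_i\|_*\le\varsigma\sqrt{|I|}$ for every interval $I$. If $z_0,\dots,z_{n-1}$ have norm at most $2$ and quadratic variation at most $S$, then
\[
\Big|\sum_i\ip{\zeta_i}{z_i}\Big|\le\varsigma\sqrt T\,(2+J\sqrt S).
\]
\end{lemma}

\begin{proof}
Expand each $z_i$ along its path to the root. With $I_k=[k,k+2^{j(k)})\cap[0,n)$,
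\[
\sum_i\ip{\zeta_i}{z_i}=\Big\langle\sum_i\zeta_i,z_0\Big\rangle+\sum_{1\le k<n}\Big\langle\sum_{i\in I_k}\zeta_i,\ z_k-z_{\pi(k)}\Big\rangle .
\]
The first term is at most $2\varsigma\sqrt n$ in absolute value. For a fixed value of $j(k)$, the intervals $I_k$ are disjoint, and so are the intervals $[\pi(k),k]$. By Cauchy--Schwarz, these indices contribute at most $\varsigma\sqrt{nS}$. There are at most $J$ values of $j(k)$.
\end{proof}

\begin{lemma}[Safety and Total Margin]\label{lem:margin}
Consider $N\le T$ stages with set of cuts $\Cut$, and let $S$ be the quadratic variation of $(x_k)$. If $e_k\ge0$ for all $k$, then every played point is feasible. Moreover,
\[
\sum_ku_k\le2\sum_{k\in\Cut}u_k+\frac1\alpha\Big(1+T\eps+\frac{2\sqrt{TS}}\gamma\Big).
\]
\end{lemma}

\begin{proof}
If $u_k=1-\gamma$, then $\|y_k\|\le\gamma$ and so $h(y_k)\le0$. This covers $k=0$. Suppose now that $y_k$ is feasible. Then $(1-u_k')x_k$ is feasible. For a cut, it equals $y_k$. Otherwise, it is within $2\alpha u_k$ of $y_k$, and $h(y_k)\le v_k\le-2\alpha u_k$.

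Put $d_k=\|x_{k+1}-x_k\|$, so that $h((1-u_k')x_{k+1})\le d_k$. If $u_{k+1}<1-\gamma$, then $u_{k+1}\ge u_k'+d_k/\gamma$. In that case $y_{k+1}=\beta(1-u_k')x_{k+1}$ for some $\beta\in[0,1]$ with $1-\beta\ge d_k/\gamma$. Convexity gives $h(y_{k+1})\le\beta d_k-(1-\beta)\gamma\le0$. All $y_k$ are thus feasible, and the probes are convex combinations of them.

For $z\ge0$, we have $\lceil z\rceil_\U\le(1+\alpha)z+\eps$. Since $(1+\alpha)(1-2\alpha)\le1-\alpha$, the rule \eqref{eq:margin} implies
\[
\alpha u_k\le u_k-u_{k+1}+2\alpha u_k\mathbb I_{\{k\in\Cut\}}+2d_k/\gamma+\eps .
\]
Sum over $k\le N-2$, add $\alpha u_{N-1}\le u_{N-1}$, and use $\sum_kd_k\le\sqrt{TS}$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If round $T$ falls inside a stage, complete that stage with zero losses. Let $N\le T$ be the number of stages, $\Cut$ the set of cuts, and $S$ the quadratic variation of $(x_k)$. Each track is a contracted subsequence of $(x_k)$, so $S$ bounds its quadratic variation too.

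Phase $p$ is reached only if $2^p\le T$. Hence there are at most $Z$ tracks, and at most $Z$ pairs consisting of a track and one of its lags. We write $\sum_{\mathrm{tr},m}$ for the sum over these pairs, and put
\[
\mathcal D=\sum_{\mathrm{tr},m}\sum_{s>m}D_{m,s}.
\]
Let $w^\star$ be a best feasible point in hindsight.

\medskip\noindent\textbf{Step 1: The good event.} Put $\zeta_k=q_k-h'(y_k)$ and $\varsigma=3(\sqrt\kappa+\sqrt{3\iota})$. We require the following.
\begin{enumerate}[label=(\alph*)]
\item The conclusion of Theorem~\ref{thm:est} holds on every track.
\item Along every track, and along the sequence of all cuts, $\|\sum_{i\in I}\zeta_i\|_*\le\varsigma\sqrt{|I|}$ for every interval $I$ of positions.
\item The total distance from the probes to the points $y_k$ of their stages is at most $2ZT^{3/5}S+2\iota$.
\end{enumerate}
For (b), the track of a stage, its position, and whether it is a cut are all determined before $q_k$ is drawn. Also $\|\zeta_k\|_*\le2$. Thus \eqref{eq:freedman} applies to each fixed interval of positions, with $\Sigma=3$ inside it and $\Sigma=0$ outside.

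For (c), let $X=\theta r_{m,s}$ if the corresponding probe is played, and $X=0$ otherwise. Its conditional mean $\bar X$ is at most $\theta Ar_{m,s}^2/m$. Since $e^{x/2}\le1+x$ on $[0,2]$, the process $\exp(\sum X/2-\sum\bar X)$ is a supermartingale. So $\sum X\le2\sum\bar X+2\iota$ except with probability $e^{-\iota}$. By \eqref{eq:lagvar}, $\sum\bar X\le Z\theta AS=ZT^{3/5}S$.

The total failure probability is at most $[2T(J+1)Z+(Z+1)T^2+1]e^{-\iota}\le\delta$. We work on the good event from now on. Safety follows from (a) and Lemma~\ref{lem:margin}.

\medskip\noindent\textbf{Step 2: The losses.} For a round $t$ of stage $k$, convexity gives
\[
f_t(w_t)-f_t(w^\star)\le\ip{f_t'}{x_k-w^\star}+u_k+\|w_t-y_k\|.
\]
Each stage has at most $J+2$ rounds, and $(J+2)/(\alpha\gamma)=\mu/2$. Lemma~\ref{lem:margin} and (c) therefore yield
\begin{equation}\label{eq:loss}
\Reg_T\le\sum_k\ip{F_k}{x_k-w^\star}+2(J+2)\sum_{k\in\Cut}u_k+\mu T^{3/5}(1+\sqrt S)+2ZT^{3/5}S+2\iota .
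\end{equation}
By \eqref{eq:update}, $\|g_k\|_*\le3J\mu/\theta$. Lemma~\ref{lem:md} and the choice of $\Lambda$ give
\begin{equation}\label{eq:base}
\sum_k\ip{g_k}{x_k-w^\star}\le(J+1)\Lambda R^2+\mu T^{3/5}-4\mu ZT^{3/5}S .
\end{equation}
We next bound from below the contributions of the two other terms of \eqref{eq:update}. Write $\Xi=\varsigma\sqrt T(2+J\sqrt S)$.

\medskip\noindent\textbf{Step 3: The switching term.} Since $\ell_k$ is affine and $\ell_k(0)\le-\gamma$, we have $h(y_k)\le(1-u_k)\ell_k(x_k)-\gamma u_k$. At a cut, $h(y_k)=v_k-e_k>-\gamma u_k/2-e_k$. As $\gamma\le1-u_k\le1$ and $e_k\ge0$, it follows that
\[
\ell_k(x_k)\ge\gamma u_k/2-e_k/\gamma .
\]
Moreover, $\ip{q_k}{x_k-w^\star}=\ell_k(x_k)-\ell_k(w^\star)+\ip{\zeta_k}{x_k-w^\star}$. Define
\[
\mathcal B=-\lambda\sum_{k\in\Cut}\ell_k(w^\star),
\]
and note that each $\ell_k(w^\star)\le h(w^\star)\le0$. Lemma~\ref{lem:young} gives
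\begin{equation}\label{eq:switch}
\lambda\sum_{k\in\Cut}\ip{q_k}{x_k-w^\star}\ge4(J+2)\sum_{k\in\Cut}u_k-\mu\sum_{k\in\Cut}e_k+\mathcal B-\lambda\Xi .
\end{equation}

\medskip\noindent\textbf{Step 4: The curvature correction.} Fix a track $(p,u)$ of length $n\ge1$ and one of its lags $m$. The point $w_u=(1-u)w^\star$ is feasible. This pair contributes $\frac\mu\theta\sum_{s\le n}\ip{q_s-q_{s-m}}{y_s-w_u}$ to the left side of \eqref{eq:base}.

Let $\bar\ell_p$ and $\bar\zeta_p$ be the averages of $\ell_k$ and $\zeta_k$ over the cuts of phase $p-1$. Put $\ell_i=\bar\ell_p$ for $i\le0$. Every $\ell_i$ is then an affine minorant of $h$. The noiseless part of the sum is
\begin{align*}
\sum_{s=1}^n\big[(\ell_s-\ell_{s-m})(y_s)-(\ell_s-\ell_{s-m})(w_u)\big]
&=\sum_{s=1}^n\big[h(y_s)-\ell_{s-m}(y_s)\big]-\sum_{s=n-m+1}^n\ell_s(w_u)+m\bar\ell_p(w_u)\\
&\ge\sum_{s>m}D_{m,s}+m\bar\ell_p(w^\star)-mu .
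\end{align*}
Here we used $\ell_s(w_u)\le0$ and $\|w_u-w^\star\|\le u$. The noise part is
\[
\sum_{s\le n}\ip{\zeta_s}{y_s-w_u}-\sum_{s\le n-m}\ip{\zeta_s}{y_{s+m}-w_u}-\sum_{s\le\min\{m,n\}}\ip{\bar\zeta_p}{y_s-w_u}.
\]
By Lemma~\ref{lem:young}, each of the first two sums has absolute value at most $\Xi$. By (b) and $m\le2^{p-1}\le T$, the third is at most $2m\varsigma2^{-(p-1)/2}\le\Xi$ in absolute value.

By \eqref{eq:memory}, we have $mu\le1/\eps$, and the lags of all tracks of phase $p$ sum to at most $\gamma\theta2^{p-1}$. Since $\bar\ell_p(w^\star)\le0$ and $\mu\gamma=\lambda$,
\[
\frac\mu\theta\sum_{\mathrm{tr},m}m\,\bar\ell_p(w^\star)\ge\lambda\sum_{p\ge1}2^{p-1}\bar\ell_p(w^\star)\ge-\mathcal B ,
\]
where $p$ ranges over the phases that are reached. The total contribution of the curvature correction is therefore at least
\begin{equation}\label{eq:curv}
\frac\mu\theta\mathcal D-\mathcal B-\mu Z\sqrt T-\frac{3\mu Z}\theta\Xi .
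\end{equation}

\medskip\noindent\textbf{Step 5: The estimation error.} At position $s$ of track $(p,u)$, \eqref{eq:memory} implies
\[
\tau_s^{-1/2}\le\sqrt2\,\Big(s^{-1/2}+\sqrt{u\eps}+\sqrt{\frac{|\U|}{\gamma\theta2^{p-1}}}\Big).
\]
Sum the three terms in parentheses over the cuts. The first sums to at most $2Z\sqrt T$. The third sums to at most $5\sqrt{|\U|/\gamma}\,T^{11/20}$, because phase $p$ has at most $2^p\le T$ cuts. For the second, use $4\mu\sqrt{\iota u\eps}\le u+4\mu^2\iota\eps$.

We have $J,\iota,\varsigma^2=\mathcal O(L)$, $|\U|=\mathcal O(L^2)$, $\mu=\mathcal O(L^3)$ and $Z=\mathcal O(L^4)$. Summing Theorem~\ref{thm:est} over the tracks now gives
\begin{equation}\label{eq:error}
\mu\sum_{k\in\Cut}e_k\le\sum_{k\in\Cut}u_k+\mu ZT^{3/5}(S+\sqrt S)+\frac\mu{2\theta}\mathcal D+\mathcal O(L^8T^{3/5}).
\end{equation}

\medskip\noindent\textbf{Step 6: Cancellation.} Subtract \eqref{eq:switch} and \eqref{eq:curv} from \eqref{eq:base} to bound $\sum_k\ip{F_k}{x_k-w^\star}$. Insert the result and \eqref{eq:error} into \eqref{eq:loss}. The two occurrences of $\mathcal B$ cancel. The nonnegative quantities $\mathcal D$ and $\sum_{k\in\Cut}u_k$ have negative total coefficients and may be dropped. The noise terms total at most $4\mu Z\Xi/\theta=4\mu Z\varsigma T^{3/5}(2+J\sqrt S)$. What remains is
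\[
\Reg_T\le(J+1)\Lambda R^2+\mathcal O(L^8T^{3/5})+\mu ZT^{3/5}\big(6\varsigma J\sqrt S-2S\big).
\]
The last parenthesis is at most $\frac92\varsigma^2J^2$ for every $S\ge0$. Since $\Lambda=\mathcal O(L^8T^{3/5})$, the theorem follows.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The notation in this appendix is independent of that of the algorithm. Let $K=\lfloor T^{1/5}\rfloor\ge6400$, and put
\[
r=\frac1{2\sqrt K},\qquad \sigma=\frac{c_0}{K^2},\qquad c_0=10^{-4},\qquad c=\frac{c_0}{256}.
\]
Divide the first $K^5$ rounds into $K$ blocks of length $K^4$. The remaining rounds have zero loss.

\medskip\noindent\textbf{Step 1: The instances.} Let $\W$ consist of all $w=(w^0,w^1,\dots,w^{K+1})$ with $w^0\in[0,\frac12]$, and with $w^k\in\mathbb R^K$ and $\|w^k\|_2\le r$ for $k\ge1$. It lies in the unit ball. Draw $a_1,\dots,a_{K+1}$ independently and uniformly from $\{\pm K^{-1/2}\}^K$, and write $z_k=\ip{a_k}{w^k}\in[-r,r]$. Define the affine pieces
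\[
\psi_0=0,\qquad \psi_k=\frac\sigma r(z_k-r)+\sigma(r-z_{k+1})\quad(1\le k\le K).
\]
The \emph{null} constraint is
\[
h(w)=\frac{w^0}2-\frac14+\max_{0\le k\le K}\psi_k(w).
\]
For $1\le k\le K$, \emph{alternative $k$} is obtained by adding $\sigma/2$ to piece $k$. Since $r<\frac18$,
\begin{equation}\label{eq:inactive}
z_k\le r/4\quad\Longrightarrow\quad\psi_k+\sigma/2\le-\sigma/4+2\sigma r<0 .
\end{equation}
Every one of these constraints satisfies $h(0)=-\frac14$ and $-\frac14\le h\le\sigma$. In all instances, the loss throughout block $k$ is
\[
f_t(w)=\frac14-\frac{w^0}2+\frac14P_k(w),\qquad P_k(w)=(r-z_k)+r\sum_{i=1}^k(r-z_i).
\]
It is affine, nonnegative on $\W$, and $1$-Lipschitz. The point $(\frac12,ra_1,\dots,ra_{K+1})$ is feasible for the null and has zero loss. Under the null, the regret therefore equals the total loss.

\medskip\noindent\textbf{Step 2: The oracle.} The \emph{frontier} $\phi$ of $w$ is the largest $k\le K$ with $z_k>r/4$, or $0$ if there is none. If $\phi\ge1$, let $j$ be the least maximizer among pieces $0,\dots,\phi-1$ of the instance. If $\phi=0$, let $j=0$. Call $\phi$ \emph{active} if its piece strictly exceeds piece $j$, and call $j$ active otherwise. By \eqref{eq:inactive}, the active piece attains the maximum in $h$.

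The oracle returns $H\in\{\pm1\}$ with mean $h(w)$, together with
\[
H'=\frac12\mathbf e_0+\frac18\sum_{i\in\{j,\phi\}\setminus\{0\}}\big(b_ia_i+K^{-1/2}B_i\big).
\]
Here $\mathbf e_0$ is the $w^0$ direction, $b_i\in\{\pm1\}$, and $B_i\in\{\pm1\}^K$. The vector $a_i$ occupies the coordinates of $w^i$, and $B_i$ those of $w^{i+1}$. All signs are independent. If $i$ is active, then
\[
\E b_i=8\sigma/r,\qquad \E B_i=-8\sigma\sqrt K\,a_{i+1}.
\]
Otherwise both means are zero. Thus $\|H'\|_2\le1$ and $\E H'\in\partial h(w)$. By Hoeffding's lemma for $H$, Assumption~\ref{ass:setup} holds.

Consider two replies of this form with the same $j,\phi,a_j,a_\phi$. Suppose that they differ only in which index is active and in the mean of $H$, the latter by at most $\sigma$. Applying \eqref{eq:signkl} to each sign bounds their relative entropy by
\begin{equation}\label{eq:onekl}
2\sigma^2+2\cdot2(8\sigma/r)^2+2K\cdot2(8\sigma)^2\le1300K\sigma^2 .
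\end{equation}
Below, $\Pr$ is the joint law under the null of the vectors $a_i$, the algorithm's randomness, and the transcript.

\medskip\noindent\textbf{Step 3: The learner rarely runs ahead.} Let $E_k$ be the event that some point played before block $k$ has frontier at least $k$. The event $E_1$ is empty. Let $N_k$ count the rounds, among the first $K^5$, whose point has frontier exactly $k$.

Fix $1\le k<K$. Define a reference law $\mathbb Q$ by modifying the null oracle: it computes the frontier among the indices $i\le k$ only, and it leaves pieces $k,\dots,K$ out of the maximum. At frontier $k$, it thus treats $j$ as active. These replies and the losses of blocks $1,\dots,k$ involve only $a_1,\dots,a_k$. Under $\mathbb Q$, the points played in these blocks are therefore independent of $a_{k+1},\dots,a_K$. For a fixed $w$, Hoeffding's inequality bounds the probability of $z_i>r/4$ by $e^{-K/32}$. Hence
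\[
\mathbb Q(E_{k+1})\le K^6e^{-K/32}\le e^{-K/64}.
\]
Stop the transcript at the end of block $k$, or when a point of true frontier above $k$ is chosen, before its reply. Until then, the two oracles agree at frontiers below $k$, and \eqref{eq:onekl} applies at frontier $k$. The stopped laws thus have relative entropy at most $1300K\sigma^2\,\E N_k$. By \eqref{eq:eventkl},
\[
\Pr(E_{k+1})\le64\cdot1300\,\sigma^2\,\E N_k+64/K .
\]
Since $\sum_kN_k\le K^5$ and $\sigma^2K^5=c_0^2K$,
\begin{equation}\label{eq:ahead}
\sum_{k\le K}\Pr(E_k)\le0.001K+64 .
\end{equation}

\medskip\noindent\textbf{Step 4: Safety forces a payment in each block.} Fix $1\le k<K$. A point played in block $k$ is \emph{costly} if $P_k\ge r^2/4$. Suppose that it is not costly and has frontier at most $k$. Then $z_k>r-r^2/4$, so its frontier is $k$. Moreover, $z_i>3r/4$ for all $i\le k$, and $z_{k+1}\le r/4$. Consequently,
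\[
\psi_k>\sigma r/2,\qquad \psi_i<\sigma r/4\quad(i<k).
\]
At such a point, piece $k$ is active under both the null and alternative $k$. The two subgradient laws coincide, and the two value means differ by $\sigma/2$. Call the point \emph{bold} if, in addition, $\frac14-\frac{w^0}2<\frac\sigma4$. Under alternative $k$, a bold point has constraint value greater than $\sigma/4\ge cT^{-2/5}$.

Stop the transcript at the first of the following events, in the last three cases before the reply:
\begin{enumerate}[label=(\roman*)]
\item block $k$ ends;
\item a chosen point causes $E_k$ or $E_{k+1}$;
\item the $K^3$-th costly point of block $k$ is chosen;
\item a bold point is chosen.
\end{enumerate}
Before stopping, the null and alternative $k$ give identical reply laws at frontiers below $k$, by \eqref{eq:inactive}. All other replies occur in block $k$ at frontier $k$. Each non-costly one contributes at most $\sigma^2/2$ to the relative entropy, and each costly one at most \eqref{eq:onekl}. The total is at most
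\[
K^4\sigma^2/2+K^3\cdot1300K\sigma^2\le1301c_0^2 .
\]
Let $G_k$ be the event of stopping by (iv). By the assumption on the algorithm, it has probability at most $\frac1{10}$ under alternative $k$. By \eqref{eq:eventkl},
\begin{equation}\label{eq:bold}
\Pr(G_k)\le0.103 .
\end{equation}
Outside $E_k\cup E_{k+1}\cup G_k$, the transcript stops by (i) or (iii). In case (iii), the loss of block $k$ is at least $K^3r^2/16=K^2/64$. In case (i), at least $K^4/2$ points of the block are neither costly nor bold, and each has loss at least $\sigma/4$. In both cases, the block has loss at least $c_0K^2/8$.

\medskip\noindent\textbf{Step 5: Conclusion.} By \eqref{eq:ahead} and \eqref{eq:bold}, the expected number of $k<K$ for which $E_k\cup E_{k+1}\cup G_k$ occurs is at most $0.105K+128\le K/8$. By Markov's inequality, this number is below $K/2$ with probability at least $\frac34$. All losses are nonnegative, so on this event
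\[
\Reg_T\ge\Big(\frac K2-1\Big)\frac{c_0K^2}8\ge\frac{c_0K^3}{32}\ge cT^{3/5}.
\]
By averaging, the same probability bound holds for some fixed choice of $a_1,\dots,a_{K+1}$. The argument allowed the learner to know the loss of each block from its first round, which proves the last assertion.
\end{proof}

\section{Related Work}\label{app:related}

\paragraph{Switching methods and constraint tracking.} The switching rule is due to Polyak~\cite{polyak}, and Lan and Zhou~\cite{lanzhou} developed it for expectation constraints. Our starting point is the proposal of Luo et al.~\cite{luo} to track the constraint value with a variance-reduced estimator, uniformly along the trajectory. We also use their vector martingale inequality. Their guarantee concerns the averaged output of an offline problem, so our lower bound does not apply to it. Offline optimization in which all queries are feasible is studied in~\cite{ul} and the works cited there.

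\paragraph{Constrained and safe online learning.} Long-term constraints were introduced to online convex optimization in~\cite{mjy}. For stochastic constraints, regret and cumulative violation of order $\sqrt T$ were obtained in~\cite{ynw}; see~\cite{yll} for the case without a Slater point. Those guarantees allow individual rounds to be infeasible. The closest work is that of Hutchinson and Alizadeh~\cite{ha}, who study the noiseless version of~\eqref{eq:problem} and prove $\mathcal O(\sqrt T)$ regret. Theorem~\ref{thm:lower} shows that their rate cannot extend to noisy feedback. Noisy linear constraints are treated in~\cite{ck,hca}. General constraint classes are treated in~\cite{sy}, with bounds that depend on the complexity of the class. Aggarwal~\cite{agg} studies noisy values of constraints that change from round to round. Our population constraint is fixed.

\paragraph{Tools for the upper bound.} Estimating a difference by a derivative along the connecting segment appears in~\cite{arj20,cmo}. Estimators with several time scales appear in~\cite{zxg,asi}. Shrinking toward a known interior point is used in~\cite{mh,hca}. Negative squared increments in regret bounds are familiar from~\cite{sals}, and Lemma~\ref{lem:md} obtains them on all time scales. The passage from dyadic increments to quadratic variation is the Rademacher--Menshov argument. Lemma~\ref{lem:young} is a discrete endpoint form of Young's estimate~\cite{young}. To our knowledge, the short one-sided probes and the curvature correction that pays for their bias are new.

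\paragraph{Tools for the lower bound.} Maxima of affine functions in hidden directions go back to Nemirovski and Yudin~\cite{ny}. Concentrating the oracle noise at the frontier of a chain is an idea of Arjevani et al.~\cite{arj23}. In our construction, the losses advance the chain and the constraint's noise keeps the learner from advancing it sooner. The regret comes from certifying feasibility at each new link.

\end{document}
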